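# Representing Service Violation Indices: With Small Events, One Symmetry Forces a Utility Function and an Ambiguity Set

Claude

*Autonomous unpublished manuscript*

Cui, Long, Qi and Zhang define the *Service Violation Index* (SVI) by seven properties and state that these are equivalent to a representation by a convex risk measure. Their inventory routing model uses a narrower class, built from a convex utility function and an ambiguity set, for which they give no axioms. We correct and sharpen their theorem for bounded random variables. The seven properties do not imply the representation. It holds once the index is required to depend on the violation alone, and monotonicity and most of positive homogeneity can then be dropped. Our main result concerns such indices when the state space can be split into small events. The index is then utility-based, with a set of finitely additive distributions, if and only if some function that moves at least one positive violation level leaves every acceptance decision unchanged. Nothing else is assumed about that function, and no probability distribution is given in advance. We identify the utility function and the ambiguity set, prove that they are unique after a normalization, and show that the small-event assumption cannot be removed.

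*Key words:* service violation index, convex risk measure, shortfall risk, distributional ambiguity, representation theorem

## 1. Introduction

Many planning problems ask that an uncertain quantity stay within a target range, and a decision criterion must then weigh the frequency of violations against their size. Aumann and Serrano (2008) and Brown and Sim (2009) gave axioms for criteria of this kind. Brown et al. (2012), Drapeau and Kupper (2013), Hall et al. (2015), Chen et al. (2015) and Long et al. (2023) represented related criteria through risk measures or acceptance sets. For inventory routing, Cui et al. (2023) introduced the SVI, which covers many inventory levels and two-sided windows. Their Theorem 1 states that a criterion is an SVI exactly when it is generated by a normalized convex risk measure.

That theorem leaves two issues unresolved. The first is that its axioms barely relate one window to another. We show that, as a result, they do not imply the representation. The repair is short and does not affect the routing model of Cui et al. (2023).

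The second issue is more substantial. The theorem says nothing about the form of the risk measure. Yet the indices optimized by Jaillet et al. (2016), Zhang et al. (2019) and Cui et al. (2023) all rest on the worst-case expectation of a convex utility over an ambiguity set. The underlying risk measure is a distributionally robust version of the shortfall risk of Föllmer and Schied (2002). Which property of an index is responsible for this form?

The closest answers concern a known distribution. Weber (2006) characterized shortfall risk among law-invariant risk measures through mixtures of distributions. Delbaen et al. (2016) completed the convex case: on an atomless space, the law-invariant convex risk measures with convex level sets are the shortfall risks whose loss function may take the value $+\infty$. Bellini et al. (2018) axiomatized the related Orlicz premia and studied robust versions of them. Under ambiguity, Ruscitti et al. (2023) obtained robust shortfall risk with a linear loss function, from axioms in which the ambiguity set appears explicitly.

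In decision theory, Gilboa and Schmeidler (1989) derived maxmin expected utility with the help of objective lotteries. Ozbek (2026) allowed the set of priors to vary with the indifference level, taking the utility scale as given. Casadesus-Masanell et al. (2000) and Alon and Schmeidler (2014) dispensed with lotteries, but their axioms describe an entire maxmin preference order. An SVI does not in general rank plans by worst-case expected utility. It reveals only whether that quantity is positive, so the utility and the ambiguity set must both be recovered from one acceptance set. To our knowledge, no earlier result does this for a general convex utility.

Our contributions are the following.

- We give a counterexample to the representation theorem of Cui et al. (2023) and prove a corrected version. It adds one property, omits monotonicity, and needs homogeneity only for the factor 2.

- For the corrected class, under a small-event assumption, we prove that a single nontrivial symmetry of the acceptance set is necessary and sufficient for the index to be utility-based. We use neither law invariance nor lotteries. Convexity of the utility is part of the conclusion.

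- Under the same assumption, we identify the utility, the ambiguity set and all the symmetries. The distributions are finitely additive in general. We determine when they are countably additive and when there is only one.

- We show by a two-state example that the assumption cannot be removed. On an arbitrary state space, we characterize utility-based indices through their extensions.

Section 2 corrects the representation theorem. Section 3 presents the main result, Section 4 examines its scope, and Section 5 concludes. Proofs are collected in the Appendix.

**Notations:** Let $(\Omega,\mathcal F)$ be a measurable space, and let $\mathcal V$ be the space of bounded measurable real functions on it, with the supremum norm. Random variables carry a tilde, and inequalities between them hold in every state. A subset of $\mathcal V$ is *downward closed* if it contains every variable lying below one of its elements. We write $1_E$ for the indicator of an event $E$, $[I]$ for $\{1,\dots,I\}$, and $\boldsymbol e_i$ for the $i$th unit vector. The set $\Delta$ of finitely additive probabilities on $\mathcal F$ carries the weak* topology, in which it is compact. The $n$th iterate of a function $\varphi$ is $\varphi^n$, and $\inf\emptyset=\infty$.

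## 2. Model

### 2.1. Service Violation Index

A *window* is a product $W=\prod_{i\in[I]}[\underline\tau_i,\overline\tau_i]\subseteq\mathbb R^I$, where $\underline\tau_i<\overline\tau_i$ and at least one of the two endpoints is finite. The *violation* $v_W(\tilde{\boldsymbol x})$ of $\tilde{\boldsymbol x}\in\mathcal V^I$ has components
$$v_{W,i}(\tilde x_i)=\max\{\tilde x_i-\overline\tau_i,\ \underline\tau_i-\tilde x_i\}.$$
For $W_0=(-\infty,0]^I$ we have $v_{W_0}(\tilde{\boldsymbol x})=\tilde{\boldsymbol x}$.

**Definition 1 (Cui et al. 2023)** *An SVI is a family of functions $\rho_W:\mathcal V^I\to[0,\infty]$, one for each window, with the following properties.*

1. *Monotonicity: $v_W(\tilde{\boldsymbol x})\ge v_W(\tilde{\boldsymbol y})$ implies $\rho_W(\tilde{\boldsymbol x})\ge\rho_W(\tilde{\boldsymbol y})$.*
2. *Satisficing: $\rho_W(\tilde{\boldsymbol x})=0$ when $v_W(\tilde{\boldsymbol x})\le\boldsymbol 0$, and $\rho_W(\tilde{\boldsymbol x})=\infty$ when some component of $v_W(\tilde{\boldsymbol x})$ is bounded below by a positive constant.*
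3. *Convexity: each $\rho_W$ is convex.*
4. *Positive homogeneity: $\rho_{\lambda W}(\lambda\tilde{\boldsymbol x})=\lambda\rho_W(\tilde{\boldsymbol x})$ for $\lambda>0$.*
5. *Dimension-wise additivity: $\rho_W(\tilde{\boldsymbol x})=\sum_{i}\rho_W(\boldsymbol w+(\tilde x_i-w_i)\boldsymbol e_i)$ for $\boldsymbol w\in W$.*
6. *Order invariance: permuting the coordinates of $W$ and $\tilde{\boldsymbol x}$ together does not change the value.*
7. *Left continuity: $\rho_{W_0}(\tilde{\boldsymbol x}-a\boldsymbol 1)\to\rho_{W_0}(\tilde{\boldsymbol x})$ as $a\downarrow0$.*

A *normalized convex risk measure* is a non-decreasing convex function $\mu:\mathcal V\to\mathbb R$ with $\mu(0)=0$ that is cash invariant, meaning $\mu(\tilde v+c)=\mu(\tilde v)+c$ for $c\in\mathbb R$. Such a function is 1-Lipschitz. Theorem 1 of Cui et al. (2023), in the manuscript version that we follow, asserts that the SVIs are exactly the families
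$$\rho_W(\tilde{\boldsymbol x})=\inf\Big\{\sum_{i\in[I]}\alpha_i\ \Big|\ \mu\big(v_{W,i}(\tilde x_i)/\alpha_i\big)\le0,\ \alpha_i>0,\ \forall i\in[I]\Big\}\tag{1}$$
with $\mu$ of this kind. Every family (1) is indeed an SVI, but the converse fails.

**Proposition 1** *Suppose $\mathcal F\neq\{\emptyset,\Omega\}$. For every $I\ge1$ there is an SVI that is not of the form (1), even if $\mu$ may depend on the window.*

### 2.2. Corrected representation

What is missing is a property that ties the windows together.

*Violation sufficiency:* $\rho_W(\tilde{\boldsymbol x})=\rho_{W'}(\tilde{\boldsymbol y})$ whenever $v_W(\tilde{\boldsymbol x})=v_{W'}(\tilde{\boldsymbol y})$.

**Theorem 1** *A family $\rho_W:\mathcal V^I\to[0,\infty]$ has the form (1) for a normalized convex risk measure $\mu$ if and only if it satisfies violation sufficiency, Properties 2, 3, 5, 6 and 7, and Property 4 for $\lambda=2$. The risk measure is unique:*
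$$\mu(\tilde v)=\min\{a\mid\rho_{W_0}((\tilde v-a)\boldsymbol e_1)\le1\}.\tag{2}$$

Formula (2) is due to Cui et al. (2023). Once the problem is reduced to $W_0$, the proof uses the familiar correspondence between a convex set and its gauge, as in Hall et al. (2015) and Chen et al. (2015).

We call the families in Theorem 1 *consistent SVIs*. For such a family, write
$$r(\tilde v)=\rho_{W_0}(\tilde v\boldsymbol e_1),\qquad \mathcal A=\{\tilde v\mid r(\tilde v)\le1\}=\{\tilde v\mid\mu(\tilde v)\le0\}.$$
The violations in $\mathcal A$ are *acceptable*, and $\mathcal A$ determines the index. The sets that arise in this way are the closed, convex, downward closed sets that contain $0$ and no positive constant. Indeed, any such set is the acceptance set of $\mu(\tilde v)=\min\{a\mid\tilde v-a\in\mathcal A\}$.

## 3. Utility-based indices and neutral rescalings

A *utility function* is a non-decreasing convex function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $1\in\partial u(0)$. In particular, $u(x)\ge x$. An SVI is *utility-based* if there are a utility function $u$ and a nonempty set $\mathcal P\subseteq\Delta$ such that
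$$\rho_W(\tilde{\boldsymbol x})=\inf\Big\{\sum_{i\in[I]}\alpha_i\ \Big|\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[u\big(v_{W,i}(\tilde x_i)/\alpha_i\big)\big]\le0,\ \alpha_i>0,\ \forall i\in[I]\Big\}.\tag{3}$$
This is the class in Example 2 of Cui et al. (2023), with finitely additive distributions admitted. A closed convex set containing $0$ is determined by its gauge, so (3) is equivalent to consistency together with
$$\mathcal A=\Big\{\tilde v\ \Big|\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[u(\tilde v)]\le0\Big\}.$$

The property that characterizes this class mentions neither probabilities nor utilities.

**Definition 2** *A function $\varphi:\mathbb R\to\mathbb R$ is a neutral rescaling if, for every finite-valued $\tilde v\in\mathcal V$,*
$$\tilde v\in\mathcal A\iff\varphi(\tilde v)\in\mathcal A.$$
*It is nontrivial if $\varphi(a)\ne a$ for at least one $a>0$.*

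A neutral rescaling changes the sizes of violations and slacks, by the same rule in every state, without reversing any decision to accept or reject. It is not assumed to be monotone, continuous or measurable.

We also need a version of the small-event postulate P6 of Savage (1954).

**Assumption 1** *For every $M>0$ there is a finite measurable partition of $\Omega$ such that $M1_G-1\in\mathcal A$ for each cell $G$.*

In words, one unit of slack compensates for a large violation confined to a small enough event. For law-invariant $\mu$ on an atomless space, this is the weak compactness property (Delbaen et al. 2016, Proposition 2.4).

**Theorem 2** *A consistent SVI that satisfies Assumption 1 is utility-based if and only if it has a nontrivial neutral rescaling. In that case the following statements hold.*

*(a) Exactly one pair $(u,\mathcal P)$ satisfies (3) with $u$ differentiable at $0$ and $\mathcal P$ closed and convex. Its ambiguity set is*
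$$\mathcal Q=\{\mathbb P\in\Delta\mid\mathbb E_{\mathbb P}[\tilde v]\le0,\ \forall\tilde v\in\mathcal A\}.\tag{4}$$

*(b) For this $u$, a function $\varphi$ is a neutral rescaling if and only if there is $\lambda>0$ with*
$$u(\varphi(x))=\lambda u(x),\qquad\forall x\in\mathbb R.\tag{5}$$

*(c) If $\varphi$ is neutral and $\varphi(a)<a$ for one $a>0$, then $\lambda=\varphi'(0)\in(0,1)$ and $u(x)=\lim_{n\to\infty}\lambda^{-n}\varphi^n(x)$ for all $x$.*

Thus a consistent SVI with small events falls into one of two cases. Either every neutral rescaling fixes all positive violation levels, or the underlying risk measure is a distributionally robust shortfall risk.

The proof starts from two-valued violations. They force a nontrivial rescaling to be continuous and free of fixed points on $(0,\infty)$, so that it or its inverse shrinks every violation toward zero. Near zero, $\mathcal A$ is close to its tangent cone, and this cone supplies the ambiguity set. The normalized iterates of the rescaling converge and supply the utility. Events whose upper probability is close to $0$ or $1$ then show that the utility is convex.

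**Example 1 (Essential riskiness)** *Consider a consistent SVI that satisfies Assumption 1. If $\varphi(x)=\frac12\max\{-1,x\}$ is neutral, then $\varphi^n(x)=2^{-n}\max\{-1,x\}$. Hence (3) holds with $u(x)=\max\{-1,x\}$. This is the utility behind the index of Zhang et al. (2019) and the computations of Cui et al. (2023).*

**Example 2 (Exponential utility)** *If instead $\varphi(x)=\log((1+e^x)/2)$ is neutral, then $\varphi^n(x)=\log(1+2^{-n}(e^x-1))$ and $u(x)=e^x-1$. We obtain the distributionally robust form of the index of Aumann and Serrano (2008).*

**Example 3 (An index without symmetry)** *Let $\Omega=[0,1]$ with Lebesgue measure, and let $\mathcal A=\{\tilde v\mid\mathbb E[\tilde v]\le0,\ \mathbb E[\tilde v^+]\le1\}$. This consistent SVI satisfies Assumption 1, but no utility function and ambiguity set represent it. It therefore has no nontrivial neutral rescaling.*

**Remark** Several ingredients are classical. Deriving a scale from symmetries is a theme of measurement theory (Narens 1981, Luce and Narens 1985), where the symmetries are typically assumed to act transitively. Chambers (2009) characterized quantiles through covariance under all increasing continuous changes of scale. Theorem 2 assumes one symmetry only. Equation (5) is Schröder's equation, and solving it by normalized iteration goes back to Koenigs (1884); see Kuczma et al. (1990). That theory places regularity conditions on $\varphi$, whereas here regularity is deduced from $\mathcal A$. Reading beliefs from the supporting hyperplanes at a constant, as in (4), follows Yaari (1969) and Rigotti et al. (2008). Calibrating a loss function on two-valued risks follows Weber (2006).

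## 4. Scope of the characterization

The main features of the ambiguity set can be read from the index.

**Proposition 2** *Consider a utility-based SVI that satisfies Assumption 1.*

*(a) $\mathcal Q$ is a singleton if and only if $\min\{r(\tilde v-\epsilon),\,r(-\tilde v-\epsilon)\}<\infty$ for all $\tilde v\in\mathcal V$ and $\epsilon>0$.*

*(b) Every element of $\mathcal Q$ is countably additive if and only if, for every $M>0$ and all events $G_n\downarrow\emptyset$, we have $M1_{G_n}-1\in\mathcal A$ for large $n$.*

Theorem 2 and Proposition 2 together yield an ordinary shortfall risk without assuming law invariance, since the distribution is derived from the index.

Without small events, even a very regular symmetry is not enough.

**Proposition 3** *On a two-point state space, there is a consistent SVI that is not utility-based and yet has a neutral rescaling that is an increasing homeomorphism with $\varphi^n\to0$ pointwise.*

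Finite state spaces never satisfy Assumption 1, and moment-based models with bounded demand need not satisfy it. These cases are covered by adjoining an auxiliary coordinate. We identify a variable on $\Omega$ with the variable on $\Omega\times[0,1]$ that ignores the second coordinate.

**Proposition 4** *A consistent SVI on an arbitrary $(\Omega,\mathcal F)$ is utility-based if and only if it is the restriction of a consistent SVI on $\Omega\times[0,1]$ that satisfies Assumption 1 and has a nontrivial neutral rescaling.*

## 5. Conclusions

We have corrected the representation theorem for the SVI and sharpened it to reach the class used in optimization. For consistent indices on bounded variables with small events, one nontrivial neutral rescaling is equivalent to a representation by a convex utility and a set of finitely additive distributions.

Two questions remain. Assumption 1 rules out utilities that take the value $+\infty$, which Delbaen et al. (2016) do cover in the law-invariant case. It would be useful to include them under ambiguity. In addition, Proposition 4 refers to an extension of the index, and we do not have an intrinsic characterization on finite state spaces.

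## Appendix

### Proof of Theorem 1.

Suppose that (1) holds. The set $\mathcal A=\{\mu\le0\}$ is closed, convex and downward closed, and it contains $0$. Its gauge
$$r(\tilde v)=\inf\{\alpha>0\mid\tilde v/\alpha\in\mathcal A\}$$
is therefore convex, positively homogeneous and non-decreasing, with $\{r\le\alpha\}=\alpha\mathcal A$ for $\alpha>0$. In particular, $r$ is lower semicontinuous. Together with monotonicity, this gives $r(\tilde v-a)\to r(\tilde v)$ as $a\downarrow0$. Moreover, $r(\tilde v)=0$ if $\tilde v\le0$, and $r(\tilde v)=\infty$ if $\inf\tilde v>0$.

Now $\rho_W(\tilde{\boldsymbol x})=\sum_ir(v_{W,i}(\tilde x_i))$, and each $v_{W,i}$ is convex. Violation sufficiency and Properties 1–7 follow. The identity $\{r\le1\}=\{\mu\le0\}$ and cash invariance give (2).

Conversely, assume the listed properties, and set $r(\tilde v)=\rho_{W_0}(\tilde v\boldsymbol e_1)$. Violation sufficiency, Property 5 with $\boldsymbol w=\boldsymbol0$, and Property 6 give
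$$\rho_W(\tilde{\boldsymbol x})=\rho_{W_0}(v_W(\tilde{\boldsymbol x}))=\sum_ir(v_{W,i}(\tilde x_i)).$$
Since $r$ is convex and $r(0)=0$, the ratio $r(\lambda\tilde v)/\lambda$ is non-decreasing in $\lambda>0$. It has the same value at $\lambda$ and $2\lambda$, so it is constant. Thus $r$ is positively homogeneous, and hence subadditive. For $\tilde v\le\tilde w$, Property 2 now gives $r(\tilde v)\le r(\tilde w)+r(\tilde v-\tilde w)=r(\tilde w)$.

The set $\{a\mid r(\tilde v-a)\le1\}$ is therefore an upper half-line. By Property 2, it contains $\sup\tilde v$ and no number below $\inf\tilde v$. It is closed by Property 7, because $\rho_{W_0}(\tilde w\boldsymbol e_1-a\boldsymbol1)=r(\tilde w-a)$ for $a\ge0$.

Hence (2) defines a real-valued, cash invariant function with $\mu(0)=0$ and $\{\mu\le0\}=\{r\le1\}$. This set is convex and downward closed, so $\mu$ is convex and non-decreasing. Homogeneity gives $r(\tilde v)=\inf\{\alpha>0\mid\mu(\tilde v/\alpha)\le0\}$, and summing over the coordinates gives (1). Q.E.D.

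### Proof of Proposition 1.

Take an event $E$ and states $\omega_1\in E$, $\omega_2\notin E$. Let $\mathbb P$ give probability $1/2$ to each of the two states, and put
$$r(\tilde v)=\inf\{\alpha>0\mid\mathbb E_{\mathbb P}[\max\{-1,\tilde v/\alpha\}]\le0\}.$$
This gauge has the properties established in the first paragraph of the preceding proof. Define
$$\rho_W(\tilde{\boldsymbol x})=\sum_{i\in[I]}\Big(r_i+\frac{r_i^2}{\overline\tau_i-\underline\tau_i}\Big),\qquad r_i=r(v_{W,i}(\tilde x_i)),$$
where the fraction is omitted when the width is infinite.

Each summand is an increasing convex function of $r_i$ that vanishes at $0$ and is infinite at $\infty$. This gives Properties 1–3. Scaling $W$ and $\tilde{\boldsymbol x}$ by $\lambda$ multiplies both $r_i$ and the width by $\lambda$, which gives Property 4. Properties 5 and 6 follow from the form of the sum. Property 7 holds because $\rho_{W_0}=\sum_ir_i$.

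Let $W=[0,4]^I$, and fix all coordinates but the first at $2$, so that they contribute nothing. If the first coordinate takes the values $(5,2)$ on $(E,E^c)$, its violation is $(1,-2)$. Then $r_1=1$ and $\rho_W=5/4$. If it takes the values $(9/2,3)$, its violation is $(1/2,-1)$. Then $r_1=1/2$ and $\rho_W=9/16$. Under (1), halving this violation would halve the index, but $9/16\ne5/8$. Q.E.D.

### Proof of Theorem 2.

We first introduce the tangent functional of $\mu$ and prove five lemmas. Assumption 1 is in force throughout.

The ratio $\mu(s\tilde v)/s$ is non-decreasing in $s>0$ and bounded below by $\inf\tilde v$. Define
$$\pi(\tilde v)=\lim_{s\downarrow0}\mu(s\tilde v)/s.$$
The function $\pi$ is non-decreasing, cash invariant, sublinear and at most $\mu$. Since $\mu$ is 1-Lipschitz,
$$\mu(s_n\tilde v_n)/s_n\to\pi(\tilde v)\quad\text{if } 0<s_n\to0\text{ and }\tilde v_n\to\tilde v\text{ uniformly.}\tag{6}$$

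A non-decreasing, cash invariant, sublinear function on $\mathcal V$ is the maximum of the finitely additive expectations that it dominates (Föllmer and Schied 2016, Section 4.2). By scaling, $\mathbb E_{\mathbb P}\le\pi$ is equivalent to $\mathbb E_{\mathbb P}\le\mu$. Since $\tilde v-\mu(\tilde v)\in\mathcal A$, the latter is equivalent to $\mathbb P\in\mathcal Q$. Hence
$$\pi(\tilde v)=\max_{\mathbb P\in\mathcal Q}\mathbb E_{\mathbb P}[\tilde v].\tag{7}$$

**Lemma 1** *There is an increasing family of events $(E_t)_{t\in[0,1]}$, with $E_0=\emptyset$ and $E_1=\Omega$, such that $t\mapsto\mu(c1_{E_t})$ is continuous for every $c>0$, and $p(t)=\pi(1_{E_t})$ is continuous and is positive for $t>0$.*

*Proof.* Choose finite partitions $\mathcal G_n$ into nonempty cells with $\mu(n1_G)\le1$ for $G\in\mathcal G_n$. By monotonicity of $\mu$, we may assume that each partition refines the previous one. Assign to each cell a closed interval of positive length, so that the intervals of $\mathcal G_1$ subdivide $[0,1/2]$ and the interval of each cell is subdivided by those of its subcells.

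Let $U(\omega)$ be the limit of the left endpoints of the intervals assigned to the cells containing $\omega$. Then $U$ is measurable, and $U(\omega)$ lies in each of those intervals. An interval $J$ that is shorter than all the level-$n$ intervals meets at most two of them. Thus $\{U\in J\}$ is covered by two cells of $\mathcal G_n$.

If an event $D$ is covered by at most four cells of $\mathcal G_n$, then convexity and monotonicity give $\mu(\frac n41_D)\le1$. Consequently,
$$\mu(M1_D)\le4M/n\qquad\text{for }0<M\le n/4.\tag{8}$$
As $\pi$ is subadditive and $\pi\le\mu$, the non-decreasing function $q(t)=\pi(1_{\{U<t\}})$ is continuous. It vanishes at $0$ and equals $1$ for $t>1/2$. Let $t_0$ be its largest zero, and put
$$E_t=\{(U-t_0)\bmod1<t\}.$$
For $t>0$, subadditivity gives $p(t)\ge q(t_0+t)-q(t_0)>0$.

For each $n$, the event $D=E_t\setminus E_s$ is covered by four cells of $\mathcal G_n$ whenever $t-s>0$ is small enough. Hence $p$ is continuous by (8). For $\theta\in(0,1)$, convexity and the Lipschitz property give
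$$\mu(c1_{E_t})\le(1-\theta)\mu\Big(\frac{c1_{E_s}}{1-\theta}\Big)+\theta\mu\Big(\frac{c1_D}{\theta}\Big)\le\mu(c1_{E_s})+\theta c+\theta\mu\Big(\frac{c1_D}{\theta}\Big).$$
By (8), the last term tends to zero as $t-s\to0$. Since $\theta$ is arbitrary and $\mu(c1_{E_s})\le\mu(c1_{E_t})$, continuity follows. ∎

Let $t^*=\min\{t\mid p(t)=1\}$ and $\mathcal T=(0,t^*)$. The function
$$k(t)=\frac{1-p(t)}{p(t)}$$
is continuous and non-increasing, and it maps $\mathcal T$ onto $(0,\infty)$. For $a,b\ge0$ write $\tilde\beta(t,a,b)=a1_{E_t}-b1_{E_t^c}$. For $t\in\mathcal T$ we have
$$\pi(\tilde\beta(t,a,b))=(a+b)p(t)-b=p(t)\big(a-k(t)b\big).\tag{9}$$
For $t\in\mathcal T$ and $b>0$, define the largest violation on $E_t$ that a slack of $b$ can offset:
$$h_t(b)=\max\{a\ge0\mid\tilde\beta(t,a,b)\in\mathcal A\}.$$
The maximum exists because the set is closed, contains $0$, and is bounded by (9).

**Lemma 2**

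*(i) Each $h_t$ is positive, non-decreasing and concave on $(0,\infty)$, and hence continuous. Moreover, $h_t(b)\le k(t)b$, and $h_t(b)/b\to k(t)$ as $b\downarrow0$.*

*(ii) For all $a,b>0$ there is $t\in\mathcal T$ with $h_t(b)=a$.*

*(iii) For each $a>0$ there is $b_a>0$ with the following property. If $b<b_a$ and $h_t(b)=a$, then $h_t(b')<a<h_t(b'')$ whenever $0<b'<b<b''$.*

*Proof.* (i) Monotonicity and concavity hold because $\mathcal A$ is downward closed and convex. The upper bound follows from (9) and $\pi\le\mu$. If $0<c<k(t)$, then $\pi(\tilde\beta(t,c,1))<0$. Hence $\tilde\beta(t,cb,b)\in\mathcal A$, that is, $h_t(b)\ge cb$, for all small $b$. This gives the limit and the positivity.

(ii) The function $t\mapsto\mu((a+b)1_{E_t})$ runs continuously from $0$ to $a+b$, so it equals $b$ at some $t>0$. There $p(t)\le b/(a+b)<1$, so $t\in\mathcal T$. Also, $\tilde\beta(t,a,b)\in\mathcal A$. The function $c\mapsto\mu(c1_{E_t})$ is convex and vanishes at $0$, so it exceeds $b$ for $c>a+b$. Thus $h_t(b)=a$.

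(iii) Choose $s$ with $h_s(1)=2a$, and let $b_a=a/k(s)$. If $b<b_a$ and $h_t(b)=a$, then $k(t)\ge a/b>k(s)$. Therefore $t<s$, so $E_t\subseteq E_s$ and $h_t(1)\ge h_s(1)>h_t(b)$. The claim follows because $h_t$ is concave and non-decreasing. ∎

**Lemma 3** *Let $\varphi$ be neutral, and put $\psi(b)=-\varphi(-b)$. Then $\varphi(0)=0$, both $\varphi$ and $\psi$ map $(0,\infty)$ into itself, and $\varphi$ is continuous and strictly increasing on $(0,\infty)$. Furthermore,*
$$\varphi(h_t(b))=h_t(\psi(b)),\qquad\forall t\in\mathcal T,\ b>0.\tag{10}$$

*Proof.* Neutrality applied to constants shows that $\varphi(x)>0$ if and only if $x>0$. By (9), $a1_{E_t}\notin\mathcal A$ for $a>0$ and $t\in\mathcal T$. If $\psi(b)=0$ for some $b>0$, then $\varphi$ would map the acceptable variable $\tilde\beta(t,h_t(b),b)$ to one of these variables. Hence $\psi(b)>0$.

If $\varphi(0)<0$, choose $t$ with $h_t(-\varphi(0))=\varphi(1)$. Then $\varphi(1_{E_t})\in\mathcal A$ although $1_{E_t}\notin\mathcal A$. Hence $\varphi(0)=0$.

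For $a,b>0$ and $t\in\mathcal T$, neutrality now reads
$$a\le h_t(b)\iff\varphi(a)\le h_t(\psi(b)).\tag{11}$$
Given $0<a<a'$, choose $t$ with $h_t(1)=a$. Then $\varphi(a)\le h_t(\psi(1))<\varphi(a')$, so $\varphi$ is strictly increasing on $(0,\infty)$.

Suppose that $\varphi(a-)<\varphi(a+)$ for some $a>0$. For each $b\in(0,b_a)$, choose $t=t(b)$ with $h_t(b)=a$. Lemma 2(iii) and (11) give
$$h_t(\psi(b'))\le\varphi(a-),\qquad h_t(\psi(b''))\ge\varphi(a+),\qquad\text{for }0<b'<b<b''.$$
Since $h_t$ is continuous, the set
$$K_b=\{c>0\mid\varphi(a-)<h_{t(b)}(c)<\varphi(a+)\}$$
is open and nonempty. Since $h_t$ is non-decreasing, $K_b$ lies above every $\psi(b')$ with $b'<b$ and below every $\psi(b'')$ with $b''>b$. For $b_1<b_2$, the number $\psi((b_1+b_2)/2)$ therefore separates $K_{b_1}$ from $K_{b_2}$. We have produced uncountably many disjoint nonempty open subsets of $\mathbb R$, which is impossible.

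Thus $\varphi$ is continuous on $(0,\infty)$. Taking $a=h_t(b)$ and then $a\downarrow h_t(b)$ in (11) gives (10). ∎

**Lemma 4** *A nontrivial neutral rescaling $\varphi$ satisfies one of the following.*

*(i) $\varphi(a)<a$ for all $a>0$, and $\varphi^n(x)\to0$ for all $x\in\mathbb R$.*

*(ii) $\varphi(a)>a$ for all $a>0$, $\varphi$ is a bijection of $\mathbb R$, and $\varphi^{-1}$ is a neutral rescaling that satisfies (i).*

*Proof.* Suppose that $\varphi(a)=a$ for some $a>0$. Take $b<b_a$ and $t$ with $h_t(b)=a$. By (10), $h_t(\psi(b))=a$, so $\psi(b)=b$ by Lemma 2(iii). Every $a'>0$ equals $h_s(b)$ for some $s$, and (10) then gives $\varphi(a')=a'$. This contradicts nontriviality. By continuity, $\varphi(a)-a$ has one strict sign on $(0,\infty)$.

If the sign is negative, then $\varphi^n(a)$ decreases for each $a>0$. A positive limit would be a fixed point, so the limit is $0$. By (10), $h_t(\psi^n(b))=\varphi^n(h_t(b))\to0$. As $h_t$ is positive and non-decreasing, $\psi^n(b)=-\varphi^n(-b)\to0$. This proves (i).

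Suppose the sign is positive. Then $\varphi$ is unbounded above. Also, $\varphi(h_t(1))=h_t(\psi(1))\le k(t)\psi(1)\to0$ as $t\uparrow t^*$. Hence $\varphi$ is a bijection of $(0,\infty)$.

Fix $t\in\mathcal T$. If $S=\sup_bh_t(b)$ were finite, then (10) and continuity would give $\varphi(S)\le S$. So $h_t$ is unbounded. Being concave and non-decreasing with $h_t(0+)=0$, it is a bijection of $(0,\infty)$. Therefore $\psi=h_t^{-1}\circ\varphi\circ h_t$ is a bijection of $(0,\infty)$, and $\varphi$ is a bijection of $\mathbb R$. Its inverse is neutral and lowers every positive number, so it satisfies (i). ∎

**Lemma 5** *If some neutral rescaling satisfies Lemma 4(i), then there is a utility function $u$, differentiable at $0$, such that $\mathcal A=\{\tilde v\mid\pi(u(\tilde v))\le0\}$.*

*Proof.* We proceed in four steps.

*Step 1: The normalized iterates converge.* Let $\epsilon_n=\psi^n(1)$, which is positive and tends to $0$. Given $a>0$, choose $t$ with $h_t(1)=a$. By (10) and Lemma 2(i),
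$$\varphi^n(a)/\epsilon_n=h_t(\epsilon_n)/\epsilon_n\to k(t).$$
Thus $f(a)=\lim_n\varphi^n(a)/\epsilon_n$ exists and is positive, and $f$ is non-decreasing. For any $b>0$ and $t\in\mathcal T$,
$$\frac{\psi^n(b)}{\epsilon_n}=\frac{\psi^n(b)}{h_t(\psi^n(b))}\cdot\frac{\varphi^n(h_t(b))}{\epsilon_n}\to\frac{f(h_t(b))}{k(t)}.$$
So $g(b)=\lim_n\psi^n(b)/\epsilon_n$ exists, $g(1)=1$, and
$$f(h_t(b))=k(t)g(b),\qquad\forall t\in\mathcal T,\ b>0.\tag{12}$$
In particular, $g$ is positive and non-decreasing. Taking $b=1$ and $t\uparrow t^*$ shows that $f(0+)=0$. Then $g(0+)=0$ by (12).

*Step 2: The limits are asymptotically linear at zero.* Fix $c>0$ and take $t,s$ with $k(t)<c<k(s)$. For small $b$ we have $h_t(b)\le cb\le h_s(b)$, so (12) gives $k(t)\le f(cb)/g(b)\le k(s)$. Since $k$ takes all positive values, $f(cb)/g(b)\to c$ as $b\downarrow0$. It follows that
$$\frac{f(b)}{g(b)}\to1,\qquad\frac{f(cb)}{f(b)}\to c,\qquad\frac{g(cb)}{g(b)}\to c.\tag{13}$$
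For $F\in\{f,g\}$ and positive sequences $x_j,y_j$, we deduce that
$$y_j\to0\ \text{ and }\ F(x_j)=cF(y_j)\text{ for all }j\quad\Longrightarrow\quad x_j/y_j\to c.\tag{14}$$
Indeed, if $0<c'<c<c''$, then (13) gives $F(c'y_j)<F(x_j)<F(c''y_j)$ for large $j$. As $F$ is non-decreasing, $c'<x_j/y_j<c''$.

*Step 3: The limit is convex.* Let $t\uparrow t^*$. Then $h_t(1)\le k(t)\to0$, while $f(h_t(b))=g(b)f(h_t(1))$ by (12). By (14), $h_t(b)/h_t(1)\to g(b)$. Thus $g$ is a pointwise limit of concave functions and is concave.

Next fix $L>1$. For small $t$ we have $f(h_t(1))=k(t)>f(L)$, so $h_t(1)>L$. For $a\in(0,L]$ define
$$d_t(a)=\min\{b>0\mid h_t(b)\ge a\}.$$
Then $h_t(d_t(a))=a$, and $d_t$ is convex because $h_t$ is concave. By (12), $g(d_t(a))=f(a)/k(t)$. As $t\downarrow0$ we have $k(t)\to\infty$, so $d_t(1)\to0$. By (14), $d_t(a)/d_t(1)\to f(a)/f(1)$. Since $L$ is arbitrary, $f$ is convex.

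Recall that $f(0+)=g(0+)=0$. As $b\downarrow0$, the ratio $f(b)/b$ therefore has a finite limit, and $g(b)/b$ has a positive, possibly infinite, limit. By (13), both limits equal one number $\gamma\in(0,\infty)$. Define $u(0)=0$ and
$$u(x)=f(x)/\gamma,\qquad u(-x)=-g(x)/\gamma,\qquad x>0.$$
This function is non-decreasing, convex on each closed half-line, and differentiable at $0$ with $u'(0)=1$. It is therefore convex on $\mathbb R$ and is a utility function. With $s_n=\gamma\epsilon_n$, we have $\varphi^n(x)/s_n\to u(x)$ for every $x$.

*Step 4: The limit represents the acceptance set.* Let $\tilde v$ be finite-valued. Then $\varphi^n(\tilde v)/s_n\to u(\tilde v)$ uniformly, and (6) gives
$$\mu(\varphi^n(\tilde v))/s_n\to\pi(u(\tilde v)).$$
If $\tilde v\in\mathcal A$, then every $\varphi^n(\tilde v)$ is acceptable, so $\pi(u(\tilde v))\le0$. If $\pi(u(\tilde v))<0$, then some $\varphi^n(\tilde v)$ is acceptable, so $\tilde v\in\mathcal A$.

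If $\pi(u(\tilde v))=0$, put $\tilde v_\theta=(1-\theta)\tilde v-\theta$ for $\theta\in(0,1)$. Convexity of $u$ gives $\pi(u(\tilde v_\theta))\le\theta u(-1)<0$. Hence $\tilde v_\theta\in\mathcal A$, and letting $\theta\downarrow0$ gives $\tilde v\in\mathcal A$.

The sets $\mathcal A$ and $\{\tilde v\mid\pi(u(\tilde v))\le0\}$ thus have the same finite-valued elements. Both are closed and downward closed, and every element of $\mathcal V$ is a uniform limit of finite-valued variables below it. The two sets are therefore equal. ∎

We can now prove the theorem.

*The equivalence.* If there is a nontrivial neutral rescaling, then Lemmas 4 and 5 and (7) give the representation (3), with $\mathcal P=\mathcal Q$ and $u'(0)=1$. Conversely, suppose (3) holds for some utility function $u$. By continuity, for each $x$ we can choose $\varphi(x)$ between $0$ and $x$ with $u(\varphi(x))=u(x)/2$. This function is neutral. It is nontrivial because $u(a)>0$ for $a>0$.

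*Part (a).* The pair $(u,\mathcal Q)$ from Lemma 5 has the required properties. Let $(\hat u,\hat{\mathcal P})$ be another such pair, and write $\hat\pi=\sup_{\mathbb P\in\hat{\mathcal P}}\mathbb E_{\mathbb P}$. As $s\downarrow0$, $\hat u(s\tilde v)/s\to\tilde v$ uniformly.

If $\hat\pi(\tilde v)<0$, then $s\tilde v\in\mathcal A$ for all small $s$, so $\pi(\tilde v)\le0$. If $\pi(\tilde v)<0$, then again $s\tilde v\in\mathcal A$ for all small $s$, so $\hat\pi(\tilde v)\le0$. Cash invariance gives $\hat\pi=\pi$. Both ambiguity sets are closed and convex, so $\hat{\mathcal P}=\mathcal Q$ by separation.

By (9), $\tilde\beta(t,a,b)\in\mathcal A$ if and only if $\hat u(a)+k(t)\hat u(-b)\le0$. Since $\hat u$ is continuous,
$$\hat u(h_t(b))=-k(t)\hat u(-b),\qquad\forall t\in\mathcal T,\ b>0,\tag{15}$$
and the same identity holds for $u$. The function $u$ vanishes only at $0$. By Lemma 2(ii), $\hat u(a)/u(a)=\hat u(-b)/u(-b)$ for all $a,b>0$. Thus $\hat u$ is a multiple of $u$, and the derivatives at $0$ show that $\hat u=u$.

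*Part (b).* Equation (5) implies neutrality because $\pi$ is positively homogeneous. Conversely, let $\varphi$ be neutral. Given $a,b>0$, choose $t$ with $h_t(b)=a$. By (10) and (15),
$$u(a)=-k(t)u(-b),\qquad u(\varphi(a))=-k(t)u(\varphi(-b)).$$
So $u(\varphi(x))/u(x)$ has the same positive value for all $x\neq0$. Together with $\varphi(0)=0$, this gives (5).

*Part (c).* The function $u$ is strictly increasing on $[0,\infty)$, so $\varphi(a)<a$ forces $\lambda<1$. As $u$ is non-decreasing and vanishes only at $0$, $u(y)\to0$ implies $y\to0$. By (5), $\varphi(x)\to0$ as $x\to0$, and $u'(0)=1$ then gives $\varphi'(0)=\lambda$. Likewise, $u(\varphi^n(x))=\lambda^nu(x)\to0$ gives $\varphi^n(x)\to0$ and $\lambda^{-n}\varphi^n(x)\to u(x)$. Q.E.D.

### Proof of Example 3.

A partition into intervals of length at most $1/M$ verifies Assumption 1. If $\mathbb E[\tilde v]=0$, then $\pm s\tilde v\in\mathcal A$ for small $s$. Hence $\mathcal Q$ consists of Lebesgue measure alone.

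Suppose the index is utility-based. By Theorem 2(a), $\mathcal A=\{\tilde v\mid\mathbb E[u(\tilde v)]\le0\}$ with $u'(0)=1$. Take $a,b>0$ with $\min\{a,b\}\le1$. Let $\tilde v$ equal $a$ on an event of measure $b/(a+b)$ and $-b$ elsewhere. It has mean zero and $\mathbb E[\tilde v^+]=ab/(a+b)\le1$, so it is acceptable. Raising its positive value makes it unacceptable. Therefore $bu(a)+au(-b)=0$.

Taking $a=1$ and then $b=1$ shows that $u$ is linear, so $u(x)=x$. A variable equal to $\pm4$ with equal probabilities would then be acceptable, although its positive part has mean $2$. This is a contradiction. Q.E.D.

### Proof of Proposition 2.

(a) If $r(\tilde v)<\infty$, then $\pi(\tilde v)\le0$. If $\pi(\tilde v)<0$, then $r(\tilde v)<\infty$. When $\mathcal Q$ is a singleton, $\pi$ is linear, so one of $\pi(\tilde v-\epsilon)$ and $\pi(-\tilde v-\epsilon)$ is negative. Otherwise, (7) gives some $\tilde v$ with $\pi(\tilde v)+\pi(-\tilde v)>0$. After adding a constant to $\tilde v$, both terms are positive. Both $r(\tilde v-\epsilon)$ and $r(-\tilde v-\epsilon)$ are then infinite for small $\epsilon$.

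(b) If $M1_{G_n}-1\in\mathcal A$, then $\mathbb P(G_n)\le1/M$ for all $\mathbb P\in\mathcal Q$. The stated condition therefore implies countable additivity. Conversely, suppose that every element of $\mathcal Q$ is countably additive. Dini's theorem on the compact set $\mathcal Q$ gives $\pi(1_{G_n})\to0$. For the utility in Theorem 2(a),
$$\pi\big(u(M1_{G_n}-1)\big)=u(-1)+\big(u(M-1)-u(-1)\big)\pi(1_{G_n})\to u(-1)<0.$$
Hence $M1_{G_n}-1\in\mathcal A$ for large $n$. Q.E.D.

### Proof of Proposition 3.

Let $\Omega=\{1,2\}$ and $\mathcal A=\{(v_1,v_2)\mid(v_1^+)^2+v_2\le0\}$. This set is closed, convex and downward closed, and it contains $0$ and no positive constant. It thus defines a consistent SVI. Let $\varphi(x)=x/2$ for $x\ge0$ and $\varphi(x)=x/4$ for $x<0$. If $v_2>0$, neither the vector nor its image is acceptable. If $v_2\le0$, applying $\varphi$ divides $(v_1^+)^2+v_2$ by $4$. So $\varphi$ is neutral.

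Suppose that $(u,\mathcal P)$ represents the index. Since $(1,0)\notin\mathcal A$, some $\mathbb P\in\mathcal P$ has $\mathbb P(\{1\})>0$. Since $u(x)\ge x$, the expected utility of $(a,-a^2)$ under $\mathbb P$ is at least $a\mathbb P(\{1\})-a^2$. This is positive for small $a>0$, although $(a,-a^2)\in\mathcal A$. Q.E.D.

### Proof of Proposition 4.

If an extension exists, it is utility-based by Theorem 2. Its utility function and the marginals of its distributions on $\Omega$ represent the original index.

Conversely, let $(u,\mathcal P)$ represent the index. We may assume that $u(-1)<0$. Indeed, if $u(-1)=0$, then $u$ vanishes on $(-\infty,0]$. On each bounded interval it then lies between $x^+$ and a multiple of $x^+$, so
$$\mathcal A=\{\tilde v\mid\mathbb E_{\mathbb P}[\tilde v^+]=0,\ \forall\mathbb P\in\mathcal P\}.$$
This set is a cone, so $\mu=\pi$. By (7), which does not use Assumption 1, the identity utility and $\mathcal Q$ also represent the index.

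For each $\mathbb P\in\mathcal P$, define an expectation on $\Omega\times[0,1]$ by $\tilde v\mapsto\mathbb E_{\mathbb P}\big[\int_0^1\tilde v(\cdot,z)\,dz\big]$. These expectations and $u$ define a utility-based extension. For $G=\Omega\times J$, where $J$ is an interval of length $\delta$, the expected utility of $M1_G-1$ is
$$\delta u(M-1)+(1-\delta)u(-1).$$
This is negative for small $\delta$, so the extension satisfies Assumption 1. By Theorem 2, it has a nontrivial neutral rescaling. Q.E.D.
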